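# On Learning Unions of Binary Perceptrons under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Unions of μ-binary perceptrons can be learned from statistics of one or two variables when the inputs are independent fair bits. We ask how much of this independence is needed. For a fixed number s of perceptrons and a fixed error ε, we give polynomial time algorithms that work under every k-wise independent distribution. If the hypothesis may have real weights, k = O(log s) suffices for every ε, even when the perceptrons overlap. For example, k = 10 suffices for five perceptrons. If the hypothesis must itself be a union of μ-binary perceptrons, k = O(log(s/ε)) suffices, whereas reading the weights from the influences needs k = Ω(1/ε²). Under an average-case hypothesis on hidden non-Gaussian directions, neither logarithm can be improved for these hypothesis classes. For k = 3, even weakly learning one perceptron with a ±1-weight hypothesis is impossible in polynomial time unless NP = RP.

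## 1 Introduction

Whether binary weights can be learned depends on the distribution of the examples. In the worst case, fitting them is NP-hard (Pitt and Valiant 1988). Under the uniform distribution, Golea, Marchand and Hancock (1993) learn both the weights and the connectivity of a union of μ-binary perceptrons. They suggest that success requires simple networks together with reasonable distributions.

Their algorithm finds the weights and the connectivity by examining at most two variables at a time, but its analysis needs all n variables to be independent. We ask whether a distribution is already reasonable when any k of the variables are independent, for some small k.

The established approach shows that k-wise independence *fools* the target, so that low-degree polynomials approximate it under the given distribution (Diakonikolas et al. 2010; Gopalan et al. 2010; Klivans and Meka 2013; Gollakota et al. 2023). This takes k polynomial in s/ε. Even a single majority needs k of order 1/ε², up to logarithmic factors, to be fooled (Benjamini et al. 2012).

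For much smaller k, we know of nothing better for unions than the distribution-free algorithms. For fixed s these take time $n^{O(\log n)}$ with small weights (Klivans et al. 2004) and $2^{\tilde O(\sqrt n)}$ with arbitrary weights (Alman et al. 2026). The closest result is that of Diakonikolas et al. (2025). They learn two margin halfspaces in polynomial time from low-order moments, provided the relevant plane is fully independent of its complement.

Our main result is that learning needs far less independence than fooling. For fixed s and ε, polynomial time is possible with a k that *does not depend on ε*, if the hypothesis has real weights (Theorem 1). Binary weights and μ-connectivity in the hypothesis cost an additional O(log(1/ε)) in k (Theorem 2). Theorem 3 shows that k = 3 is too small for binary hypotheses unless NP = RP. Theorem 4 matches both logarithms under an unproved hypothesis, stated in Section 3.3. Unlike that of Golea et al., our algorithms are not polynomial in s and 1/ε.

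We borrow three ideas. Relevant directions can be found from moments and flattened moment tensors (Vempala 2010; Diakonikolas et al. 2021). The moments can be taken on a region chosen from the current estimate (Awasthi et al. 2017; Chen et al. 2021). Gaussian quadrature describes the extreme k-wise independent distributions (Benjamini et al. 2012). The new step is to shift each estimated threshold by a particular multiple of the current uncertainty. With this shift, every large set of mistakes has non-Gaussian moments of bounded order in the direction of a remaining error.

## 2 Definitions

We write inputs as $x\in\{-1,1\}^n$, with $n\ge2$. A *union of s perceptrons* is a function

$$f(x)=\bigvee_{a=1}^{s}\,[\,w_a\cdot x\ge\theta_a\,].\tag{1}$$

It is *ternary* if all weights lie in $\{-1,0,1\}$. We then take each $\theta_a$ to be an integer in $[-n,n+1]$. A ternary union is *μ-binary* if every variable has a nonzero weight in exactly one perceptron. For $s=1$ this is a *binary perceptron*.

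Put $x^J=\prod_{i\in J}x_i$. A distribution D is *k-wise independent* if $\mathbb E x^J=0$ whenever $1\le|J|\le k$. Probabilities refer to D, and $\|\cdot\|$ is the Euclidean norm. For a unit vector u and $2p\le k$, Khintchine's inequality gives

$$\mathbb E(u\cdot x)^{2p}\le(2p-1)!!\le p^p.\tag{2}$$

The learner receives independent examples $(x,f(x))$ and does not know D. It *learns to error ε* if, with probability at least $1-\delta$, its hypothesis satisfies $P(h\ne f)\le\varepsilon$.

The *influence* of $x_i$ is $P(f=1\mid x_i=1)-P(f=1\mid x_i=-1)$. We use the following extension. The *influence matrix* $A_E$ of an event E, at order d, has a row for each set K with $|K|<d$ and a column for each variable:

$$(A_E)_{K,i}=\mathbb E\,[\,1_E\,x^Kx_i\,]\quad\text{if } i\notin K,\qquad (A_E)_{K,i}=0\quad\text{if } i\in K.$$

If D is 2d-wise independent, the monomials of degree at most d are orthonormal. Bessel's inequality then bounds the Frobenius norm independently of n:

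$$\|A_E\|_F^2\le d.\tag{3}$$

We also need Gauss–Hermite quadrature (Szegő 1975). Let G be standard normal, and define the Hermite polynomials by $e^{yz-z^2/2}=\sum_iH_i(y)z^i/i!$. For $r\ge2$, the r zeros of $H_r$, called *nodes*, carry positive weights that reproduce $\mathbb Eq(G)$ for every polynomial q of degree at most $2r-1$. Let $t_r$ be the largest node and $\lambda_r$ its weight. For odd r, let $\nu_r$ be the weight of the node 0. The classical estimates are

$$\sqrt{r-1}\le t_r\le2\sqrt r,\qquad \ln(1/\lambda_r)=\Theta(r),\qquad \nu_r=\Theta(r^{-1/2}).\tag{4}$$

For example, $\lambda_3=1/6$ and $\lambda_4=(3-\sqrt6)/12<1/21$.

## 3 Learning Networks under Limited Independence

### 3.1 Learning Unions with Real-Weight Hypotheses

Let the target be a ternary union of s perceptrons. Fix $r\ge2$ with $s\lambda_r<1$, put $d=2r-1$, and assume that D is 2d-wise independent. Constants in this subsection may depend on s and r.

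The algorithm keeps an estimate $c_a$ of each weight vector and a bound $R_a$ on its error. It repeats three steps:

1. Forming a hypothesis from the estimates, with the a-th threshold lowered in proportion to $R_a$.
2. Estimating the influence matrix of one kind of mistake made by this hypothesis.
3. Moving one estimate along a random combination of the rows of that matrix, and reducing its error bound.

The first lemma determines how far to lower the thresholds.

**Lemma 1** *There are rationals $t_r/2<t<t'<t_r$ and polynomials $q_0,q_1$ of degree at most d such that*

- *$q_0\ge0$ on $(-\infty,t']$, and $\mathbb Eq_0(G)<0$;*
- *$q_1\ge0$ everywhere, $q_1\ge1$ on $[t,\infty)$, and $\mathbb Eq_1(G)<1/s$.*

**Proof:** Let ℓ be the polynomial of degree $r-1$ that equals 1 at $t_r$ and vanishes at the other nodes. It is positive and increasing to the right of those other nodes. Choose t to their right and so close to $t_r$ that $\ell(t)^2>s\lambda_r$. Choose any rational $t'\in(t,t_r)$, and put

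$$q_0(y)=(t'-y)\,\ell(y)^2,\qquad q_1(y)=\ell(y)^2/\ell(t)^2 .$$

Quadrature gives $\mathbb Eq_0(G)=(t'-t_r)\lambda_r$ and $\mathbb Eq_1(G)=\lambda_r/\ell(t)^2$. □

These are polynomials of the Chebyshev–Markov–Stieltjes type. They show that a variable with the first d Gaussian moments must sometimes exceed $t'$, but exceeds t with probability less than $1/s$. The next lemma shows that the influence matrix detects any departure from these moments.

**Lemma 2** *Let q be a polynomial of degree at most d, and let u be a unit vector with all $|u_i|\le\tau\le1$. For every event E,*

$$\big|\mathbb E[1_E\,q(u\cdot x)]-P(E)\,\mathbb Eq(G)\big|\le C_q\,(\|A_Eu\|+\tau).$$

**Proof:** Put $Y=u\cdot x$, $e_i=\sum_{|J|=i}u^Jx^J$ and $p_l=\sum_m(u_mx_m)^l$. Then $p_1=Y$, $p_2=1$, and $|p_l|\le\tau$ for $l\ge3$. As formal power series,

$$\sum_ie_iz^i=\prod_m(1+zu_mx_m)=e^{Yz-z^2/2}\exp\Big(\sum_{l\ge3}(-1)^{l-1}p_lz^l/l\Big).$$

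Comparing coefficients gives $|H_i(Y)-i!\,e_i|\le C_i\tau(1+|Y|)^i$. By (2), the expectation of this bound is $O(\tau)$ for $i\le d$. For $1\le i\le d$ we also have

$$i\,\big|\mathbb E[1_Ee_i]\big|=\Big|\sum_{|K|=i-1}u^K(A_Eu)_K\Big|\le\|A_Eu\|,$$

because $\sum_{|K|=i-1}(u^K)^2\le1$. Finally, $q-\mathbb Eq(G)$ is a linear combination of $H_1,\dots,H_d$. □

A *state* consists of thresholds $\theta_a$, vectors $c_a\in[-1,1]^n$ and radii $R_a\ge0$. Its hypothesis is

$$h=\bigvee_ah_a,\qquad h_a(x)=[\,c_a\cdot x\ge\theta_a-tR_a\,].\tag{5}$$

The mistakes of h are covered by the events

$$E_0=\{f=1,\ h=0\},\qquad E_a=\{f=0,\ h_a=1\}\quad(1\le a\le s).$$

Put $\beta=\varepsilon/(4s+4)$. A state is *valid* if its thresholds are those of the target and $\|w_a-c_a\|\le R_a$ for all a. It is *good* if it is valid and each of $E_0,\dots,E_s$ has probability at most β.

Let $\kappa=1-t/t'$, so that $0<\kappa<1/2$. For a small rational constant $c_0\le\kappa$, put

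$$\gamma=c_0\beta,\qquad R_*=4/\gamma,\qquad\Lambda=12d,\qquad\eta=\frac{\gamma}{2\Lambda^2},\qquad\alpha=\frac{\gamma^2}{8\Lambda^2}.$$

In every state we consider, each radius is either 0 or larger than $R_*$. In the latter case we call the perceptron *active*.

**Lemma 3** *Let $c_0$ be small enough. Consider a valid state that is not good, in which $\|w_a-c_a\|\ge(1-\kappa)R_a$ for every active a. Put $u_a=(w_a-c_a)/\|w_a-c_a\|$. Then $\|A_Eu_a\|\ge3\gamma$ for some active a and some $E\in\{E_0,\dots,E_s\}$.*

**Proof:** For active a, the entries of $u_a$ are at most $2/((1-\kappa)R_*)\le\gamma$ in absolute value. Write $Y_a=u_a\cdot x$. For inactive a we have $c_a=w_a$, so $h_a$ is the true perceptron.

Suppose first that $P(E_a)>\beta$ for some $a\ge1$. Then a is active. On $E_a$ we have $w_a\cdot x<\theta_a$ and $c_a\cdot x\ge\theta_a-tR_a$. Hence $Y_a<t/(1-\kappa)=t'$ on $E_a$. Lemmas 1 and 2 give

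$$0\le\mathbb E[1_{E_a}q_0(Y_a)]\le-\beta\,|\mathbb Eq_0(G)|+C\,(\|A_{E_a}u_a\|+\gamma).$$

Otherwise $P(E_0)>\beta$. At each point of $E_0$, some true perceptron a fires while $h_a$ does not. This a is active, and $(w_a-c_a)\cdot x>tR_a$, so $Y_a>t$. Summing over the active perceptrons,

$$P(E_0)\le\sum_a\mathbb E[1_{E_0}q_1(Y_a)]\le s\,\mathbb Eq_1(G)\,P(E_0)+Cs\,\big(\max_a\|A_{E_0}u_a\|+\gamma\big).$$

Recall that $s\,\mathbb Eq_1(G)<1$. In both cases, some pair satisfies $\|A_Eu_a\|+\gamma\ge c_1\beta$, where $c_1>0$ does not depend on $c_0$. Take $c_0\le c_1/4$. □

The algorithm is given in Figure 1.

> **Algorithm LEARN-UNION**(n, s, ε, δ)
>
> **Parameters:** n inputs, s perceptrons, accuracy ε and confidence δ.
>
> **Output:** a union of s perceptrons.
>
> **Description:**
>
> 1. Draw $Cn^d(n+\ln(2/\delta))/\varepsilon^2$ examples. All estimates use this sample.
> 2. Make $n^{C/\varepsilon^2}\ln(2/\delta)$ independent runs. A run starts with random integers $\theta_a\in[-n,n+1]$, with $c_a=0$ and with $R_a=n+R_*$. It records every state it visits. While some perceptron is active, it makes the following move.
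>
>    (a) Choose an active a and an event $E\in\{E_0,\dots,E_s\}$ uniformly at random. Let $\hat A$ be the empirical estimate of $A_E$.
>
>    (b) Put $z=\hat A^{\mathsf T}\sigma$, where σ is a vector of independent random signs. If $\|z\|>\Lambda$, put $z=0$.
>
>    (c) Replace $c_a$ by $c_a+\eta R_az$, clipped to $[-1,1]^n$. Then replace $R_a$ by $(1-\alpha)R_a$.
>
>    (d) If $R_a\le R_*$, round $c_a$ to a nearest point of $\{-1,0,1\}^n$. Then, $\lceil4R_*^2\rceil$ times, overwrite a random coordinate with a random element of $\{-1,0,1\}$. Put $R_a=0$.
> 3. Among the hypotheses (5) of the recorded states, return one with the least empirical error.

*Figure 1: An algorithm for learning unions under limited independence.*

For fixed f and s, the possible events E form a class of VC dimension $O(n)$. We use the standard uniform convergence bound: $O((V+\ln(1/\delta))/\xi^2)$ examples estimate all probabilities in a class of VC dimension V to within ξ (Anthony and Bartlett 1999).

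Apply this bound to each of the at most $(n+1)^d$ matrix entries. With probability $1-\delta/2$, we get $\|\hat A-A_E\|_F\le\gamma$ for every possible E, and the error of every union of s perceptrons is estimated to within $\varepsilon/4$. We call such a sample *accurate*.

**Lemma 4** *Suppose the sample is accurate and the state is valid but not good. Then steps (a)–(c) preserve validity with probability at least $p_0=1/(16s(s+1))$.*

**Proof:** Clipping does not increase the distance to $w_a$. Suppose some active a has $\|w_a-c_a\|<(1-\kappa)R_a$. Then it is enough to choose that a, because $\eta\Lambda+\alpha\le\kappa$.

Otherwise, step (a) chooses the pair of Lemma 3 with probability at least $1/(s(s+1))$. For this pair, $\|\hat Au_a\|\ge2\gamma$. The variable $u_a\cdot z=\sigma\cdot\hat Au_a$ is symmetric, and its fourth moment is at most three times the square of its second. By the Paley–Zygmund inequality, it is at least γ with probability at least $3/32$.

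By (3), $\mathbb E_\sigma\|\hat A^{\mathsf T}\sigma\|^2=\|\hat A\|_F^2\le4d$. Hence z is discarded with probability at most $1/36$. So with probability at least $1/16$ we have both $u_a\cdot z\ge\gamma$ and $\|z\|\le\Lambda$. In that case, since $\|w_a-c_a\|\ge R_a/2$,

$$\|w_a-c_a-\eta R_az\|^2\le R_a^2\,(1-\eta\gamma+\eta^2\Lambda^2)=R_a^2\,(1-2\alpha)\le(1-\alpha)^2R_a^2.\qquad\square$$

A move succeeds with only constant probability. However, a run has only $O(\log n)$ moves for fixed ε, so polynomially many runs are enough.

**Theorem 1** *Fix s and $r\ge2$ with $s\lambda_r<1$, and let $k=4r-2$. Under every k-wise independent distribution, ternary unions of s perceptrons, overlapping or not, can be learned to any error ε by unions of s real-weight perceptrons. The algorithm uses $O(n^{k/2}(n+\ln(1/\delta))/\varepsilon^2)$ examples and time $n^{O(1/\varepsilon^2)}\,\mathrm{polylog}(2/\delta)$, with constants depending on s and r.*

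*One may take $k=10$ for $s\le5$, $k=14$ for $s\le21$, and $k=O(\log 2s)$ in general.*

**Proof:** Fix an accurate sample. A run starts in a valid state with probability at least $(2n+2)^{-s}$. It makes at most $T=s\lceil\alpha^{-1}\ln(n+1)\rceil$ moves.

If step (d) is applied when $\|w_a-c_a\|\le R_*$, the rounded vector differs from $w_a$ in at most $4R_*^2$ places. That step therefore produces $w_a$ with probability at least $p_1=(3n)^{-\lceil4R_*^2\rceil}$. It is applied at most s times.

A valid state with no active perceptron has $h=f$, and so is good. By Lemma 4 and induction on the number of remaining moves, a run visits a good state with probability at least

$$(2n+2)^{-s}\,p_0^{\,T}\,p_1^{\,s}=n^{-O(1/\varepsilon^2)}.$$

Hence some run visits a good state with probability at least $1-\delta/2$. That state has error at most $\varepsilon/4$, so step 3 returns a hypothesis of error at most ε. We may take $1/\varepsilon$ to be an integer, and then all numbers are rationals of polynomial length. The values of k follow from (4) and the values of $\lambda_3$ and $\lambda_4$. □

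### 3.2 Learning Unions of μ-binary Perceptrons

Now let the target be μ-binary, and require the same of the hypothesis. We add two steps for each recorded state:

1. Finding μ-binary weights $v_1,\dots,v_s$ close to the estimates.
2. Lowering each threshold by half as much as before, which leaves room for the rounding error on both sides.

**Lemma 5** *Given a valid state, one can find in time $n^{O(s)}$ μ-binary weights with $\|v_a-c_a\|\le2R_a$ for all a.*

**Proof:** For each variable i there are 2s choices of a perceptron and a sign. Forbid any choice with $v_{ai}\ne c_{ai}$ for an inactive a. For each active a, charge the choice $\lceil n(v_{ai}-c_{ai})^2/R_a^2\rceil$.

The true weights are allowed, and their total charge is at most 2n for each a. Dynamic programming over the variables, with at most $(2n+1)^s$ vectors of partial totals, finds some allowed choice within these budgets. Any such choice has $\|v_a-c_a\|^2\le2R_a^2$. □

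The rounded hypothesis is

$$h'=\bigvee_a\,[\,v_a\cdot x\ge\theta_a-tR_a/2\,].\tag{6}$$

**Lemma 6** *If the state is good, then $P(h'\ne f)\le s\beta+2s\,2^{-p}$, where $p=\lfloor t^2/72\rfloor$.*

**Proof:** If $h'=1$ and $f=0$, then for some a either $x\in E_a$ or $(v_a-c_a)\cdot x>tR_a/2$. If $h'=0$ and $f=1$, then $(w_a-v_a)\cdot x>tR_a/2$ for some a.

The vectors $v_a-c_a$ and $w_a-v_a$ have norm at most $3R_a$. These two tail events are therefore empty when $R_a=0$. Otherwise we may assume $p\ge1$, and (4) gives $2p\le k$. By (2) and Markov's inequality, each event has probability at most $(36p/t^2)^p\le2^{-p}$. □

**Theorem 2** *There is an absolute constant C with the following property. For fixed s and ε, and $k\ge C\ln(2s/\varepsilon)$, μ-binary unions of s perceptrons can be learned to error ε in polynomial time under every k-wise independent distribution. The hypothesis is a μ-binary union of s perceptrons. The degree of the polynomial depends on s and ε.*

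**Proof:** Since $t^2\ge(r-1)/4$, we can choose $r=O(\ln(2s/\varepsilon))$ with $s\lambda_r<1$ and $2s\,2^{-p}\le\varepsilon/4$. Run LEARN-UNION and apply the procedure of Lemma 5 to every recorded state, discarding the states on which it fails. Return the hypothesis (6) with the least empirical error. By Lemma 6, a good state supplies a candidate of error at most $\varepsilon/2$. Since the sample is accurate, the returned hypothesis has error at most ε. □

### 3.3 How Much Independence Is Necessary

Two of the three constructions below use perturbed quadrature rules. This device is used by Benjamini et al. (2012) and Diakonikolas et al. (2017).

**Lemma 7** *Fix $r\ge2$.*

*(a) For every small $\rho>0$ there is a smooth density whose first $r-1$ moments are Gaussian and which is a mixture of r bumps. Each bump is supported within ρ of its node and has at least half of that node's weight.*

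*(b) Let r be odd, let m be large and even, and let $\zeta=o(\sqrt m)$ be even. There is an exchangeable, $(r-1)$-wise independent distribution $D_\zeta$ on m bits whose sum takes r values. One value is ζ, and it has probability $\nu_r+o(1)$. The other values, divided by $\sqrt m$, tend to the nonzero nodes, and their probabilities tend to the weights of those nodes.*

**Proof:** The quadrature weights are positive, and they solve the nonsingular Vandermonde system for the moments of orders $0,\dots,r-1$. A small perturbation of this system has a nearby positive solution.

For (a), replace the nodes by narrow smooth bumps. For (b), replace them by nearby even multiples of $1/\sqrt m$, using $\zeta/\sqrt m$ for the node 0. Also replace the Gaussian moments by those of the normalized sum of m fair bits. Given the sum, arrange the bits uniformly at random. The polynomial $\sum_{|J|=i}x^J$ has degree i in the sum, so it has mean zero for $1\le i<r$. By exchangeability, so does each of its terms. □

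We first show that the influences themselves need exponentially more independence than Theorem 2 does.

**Lemma 8** *For every k there are a k-wise independent distribution and a binary perceptron for which the signs of the exact influences, used as weights with any threshold, give error $\Omega(1/\sqrt k)$.*

**Proof:** Let r be the least odd integer above k, and let f be the majority of $x_0,\dots,x_m$. Choose $x_0$ uniformly. Draw the other bits from $D_0$ with probability 1/3 and from $D_{-2x_0}$ with probability 2/3. They are k-wise independent given $x_0$, so the whole vector is k-wise independent.

Let S be the sum of these other bits. Each of them has influence $\mathbb E|S|/m>0$. The influence of $x_0$ is $\nu_r/3-2\nu_r/3+o(1)<0$. The resulting linear form is therefore $S-x_0$. When $S=0$, however, $f=1$ exactly when $x_0=1$. Every threshold errs on one of these two cases, and each case has probability $\nu_r/6+o(1)$. □

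Next we show that independence of triples is too weak for any efficient algorithm with binary weights.

**Theorem 3** *Unless NP = RP, for no fixed $\varepsilon<1/2$ does a polynomial time algorithm learn binary perceptrons to error ε, with a binary perceptron as hypothesis, under all 3-wise independent distributions.*

**Proof:** Choose a rational $\pi>0$ with $\varepsilon\le1/2-2\pi$. We reduce from the following NP-complete problem (Schaefer 1978). Given indicator vectors $b_1,\dots,b_m$ of 4-element subsets of $\{1,\dots,N\}$, decide whether some $W\in\{-1,1\}^N$ is orthogonal to all of them.

*The distribution.* Divide the inputs into a block 0 of odd size $B_0$ and blocks $1,\dots,N$ of even size $B_j=B$. We specify the block sums $S_j$, and arrange each block uniformly given its sum. A solution W corresponds to the target with weight 1 on block 0, weight $W_j$ on block j, and threshold 0.

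With probability $1-\pi$ we draw a *main* example. Here $S_0=\pm1$ at random, and $(S_1,\dots,S_N)=2\sum_c\xi_cb_c$, with the $\xi_c$ independent and uniform on $\{-Q,\dots,Q\}$. The integer Q is chosen below. Let Σ be the second moment matrix of these sums. Its entries are at most $(2Qm)^2$ in absolute value.

With probability π we draw a *balancing* example, with $S_j=\sigma_jM_j$. The magnitudes $M_j$ are independent. Each takes two consecutive values of the parity of $B_j$, chosen so that $\pi\,\mathbb EM_j^2=B_j-(1-\pi)\Sigma_{jj}$. The signs are independent of the magnitudes. Their density relative to uniform signs is

$$1-\sum_{i<j}\frac{(1-\pi)\,\Sigma_{ij}}{\pi\,\mathbb EM_i\,\mathbb EM_j}\,\sigma_i\sigma_j .$$

Take B to be a large constant times $(NQm)^2$, and take $B_0=16N^2B+1$. Then $M_j$ is within a factor 2 of $\sqrt{B_j/\pi}$, the density is nonnegative, and $M_0>\sum_{j\ge1}M_j$.

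Label every example by $[S_0>0]$. If W is a solution, its target agrees with all labels. The law of S is symmetric and has covariance $\mathrm{diag}(B_0,\dots,B_N)$. Hence x is 3-wise independent.

*Instances without a solution.* Fix any binary perceptron, and let Z be the contribution of blocks $1,\dots,N$ to its weighted sum. Main examples with the two labels can be coupled to differ in one bit of block 0. Suppose that Z falls in any given interval of length 2 with probability at most π. Then the total error is at least $(1-\pi)^2/2\ge1/2-\pi$. We verify this supposition in two cases, using a large constant L.

If some block $j\ge1$ has at least L weights of each sign, condition on S and on the other blocks. Then Z equals a constant plus or minus four times a hypergeometric variable. Since $|S_j|\le B/2$, this variable has variance $\Omega(L)$. Its law is log-concave, so its atoms are $O(L^{-1/2})$, which is at most π for large L.

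Otherwise let $V_j$ be the majority weight in block j. Then $|Z-\sum_{j\ge1}V_jS_j|\le2LN$. Since V is not a solution, $|b_c\cdot V|\ge2$ for some c. Given the other multipliers, at most $LN+1$ values of $\xi_c$ allow Z to lie in the interval. It suffices to take $Q=\lceil(LN+1)/\pi\rceil$.

Running the learner and estimating the error of its output therefore decides the instance with bounded error. This gives NP ⊆ BPP, and hence NP = RP. □

For larger k we need an average-case assumption. Fix integers s and j. Let $F_0,F_1$ be smooth, compactly supported densities on $\mathbb R^s$ whose moments up to degree j are those of a standard Gaussian vector. Choose hidden vectors $W_1,\dots,W_s$ uniformly from $\{-1,1\}^N$.

A *planted* sample is a tuple $(g_1,\dots,g_s,y)$, drawn as follows. The label y is a fair bit and $Y\sim F_y$. The vector $g_a\in\mathbb R^N$ has component $Y_a$ along $W_a/\sqrt N$ and is independently standard Gaussian in the orthogonal directions. In a *null* sample, the $g_a$ are independent standard Gaussian vectors, independent of y.

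**Hypothesis H** *There is an absolute constant $c>0$ such that, for all fixed $s,j,F_0,F_1$, no polynomial time algorithm distinguishes $N^{cj}$ planted samples from $N^{cj}$ null samples with constant advantage.*

This is a form of the conjectured hardness of non-Gaussian component analysis. Closely related versions have lower bounds against statistical queries and low-degree polynomials (Diakonikolas et al. 2017; Damian et al. 2024). We assume it and do not prove it.

A learner may ask for more than $N^{cj}$ examples. We handle this by making a fixed sample into the distribution itself. Austrin and Håstad (2011) showed that random sets support k-wise independent distributions. We need the following simple version with bounded weights.

**Lemma 9** *Given M points of $\{-1,1\}^n$, let Γ be the empirical Gram matrix of the monomials of degree at most k. Call the points* regular *if every entry of $\Gamma-I$ is at most $(n+1)^{-k}/4$ in absolute value. Regular points carry a k-wise independent distribution, computable in polynomial time for fixed k, that gives each point mass at least $2/(3M)$. Moreover, $M=(n+1)^{2k+1}$ independent draws from a 2k-wise independent distribution are regular with probability $1-o(1)$.*

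**Proof:** Let e be the coordinate vector of the empty set, and put $a=\Gamma^{-1}e$. The $\ell_1$ operator norm of $\Gamma-I$ is at most 1/4, so $\|a-e\|_1\le1/3$. Give the point x the mass $M^{-1}\sum_Ja_Jx^J$. This is at least $2/(3M)$. The equation $\Gamma a=e$ says that these masses form a k-wise independent distribution. The last claim follows from Hoeffding's inequality and a union bound. □

**Theorem 4** *Assume Hypothesis H. There is an absolute constant C such that, for every fixed $k\ge1$, no polynomial time algorithm does either of the following under all k-wise independent distributions:*

*(i) learn μ-binary unions of at most $e^{Ck}$ perceptrons to error 1/4, using unions of any fixed number of real-weight perceptrons;*

*(ii) learn a binary perceptron to error $e^{-Ck}$, using a binary perceptron.*

**Proof:** Put $j=\lceil(8k+5)/c\rceil$. Replace each real coordinate g of a sample by a uniformly arranged block of $N^2$ bits, whose sum S is the binomial quantile corresponding to the normal quantile g. Null samples become uniform bits.

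Tusnády's inequality states that $|S-Ng|\le2+g^2/4$ (see Carter and Pollard 2004). Let $w_a$ repeat each entry of $W_a$ over its block. With probability $1-o(1)$, all planted samples have $\|g_a\|^2\le4N$, and therefore

$$|w_a\cdot x-N^{3/2}Y_a|\le3N.\tag{7}$$

In each part we construct $M=(n+1)^{2k+1}\le N^{cj}$ labeled examples with three properties:

- In the planted case, with probability $1-o(1)$, all labels agree with a target in the class.
- In the null case, the inputs are drawn from a 2k-wise independent distribution.
- In the null case, every permitted hypothesis has error at least 2ε, where ε is the learner's error bound.

These properties contradict Hypothesis H, as follows. If the points are not regular, answer "planted". Otherwise run the learner, for its time bound and with $\delta=1/3$, on the distribution of Lemma 9. Answer "planted" exactly when it returns a permitted hypothesis of error at most ε on that distribution.

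In the planted case this answer is given with probability at least $2/3-o(1)$. In the null case the points are regular with probability $1-o(1)$. The permitted hypotheses have VC dimension $O(n)$, so with probability $1-o(1)$ they all have weighted error at least $\tfrac23(2\varepsilon-o(1))>\varepsilon$.

*Part (i).* Take densities F and F′ from Lemma 7(a), with $j+1$ and $j+2$ nodes respectively. Since $t_{j+1}<t_{j+2}$, for small ρ some number ϑ lies strictly between the support of F and the top bump of F′. By (4) there is an integer $b=O(j)$, with $b\ge\max(j,10)$, such that this bump has weight at least $2^{-b}$. Write

$$F'=2^{-b}F_{\rm top}+(1-2^{-b})F_{\rm rest},$$

where $F_{\rm top}$ is the normalized top bump. Put $s=4^b$.

Choose s random affine maps from $\mathbb F_2^{3jb+2}$ to $\mathbb F_2^{\,b}$. Their zero sets fail to cover the space with probability at most $2^{3jb+2}e^{-2^b}<1/2$. The jb linear forms of some j of the maps are dependent with probability at most $s^j2^{jb-(3jb+2)}=1/4$. Fix maps for which neither failure occurs. At a uniform point, the indicators $I_a$ of their zero sets are j-wise independent and have mean $2^{-b}$, and at least one of them equals 1.

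Let $F_0$ be the product of s copies of F. To sample $F_1$, draw the indicators. Then draw the $Y_a$ independently, from $F_{\rm top}$ if $I_a=1$ and from $F_{\rm rest}$ otherwise. Any j coordinates are independent with density F′, so both $F_0$ and $F_1$ have the required moments.

Here $n=sN^3$. By (7), the planted labels agree with the μ-binary union $\bigvee_a[w_a\cdot x\ge\vartheta N^{3/2}]$. In the null case, the inputs are uniform and every hypothesis has error 1/2.

*Part (ii).* Take $s=1$ and $F_0=F_1=F$, with $\rho<1$, and discard y. Let T be an even integer within 2 of $(t_{j+1}+2)N^{3/2}$. Append $2N^4$ new bits, drawn independently of the old ones from $(D_T+D_{-T})/2$. Here r in Lemma 7(b) is the least odd integer above 2k. Label the example 1 if the sum S of the new bits is positive, and 0 otherwise.

We always have $|S|\ge T$. By (7), the planted labels agree with the binary perceptron that has weights $w_1$ on the old bits, weight 1 on the new bits, and threshold 0.

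In the null case the inputs are 2k-wise independent. Fix any binary perceptron with a nonnegative threshold. A negative threshold is handled in the same way, using $S=-T$. The event $S=T$ has probability $\nu_r/2+o(1)$. On this event, generate the new bits by setting T random positions to 1, pairing the rest at random, and giving each pair opposite random signs. The pairs make a symmetric contribution to the weighted sum. Hence the new bits contribute at most T with probability at least 1/2.

Independently, the $N^3$ old bits contribute less than $-T$ with probability $P(G>t_{j+1}+2)+o(1)$, by the central limit theorem. When all three events occur, the hypothesis errs. By (4) its error is $e^{-O(k)}$, which is at least $2e^{-Ck}$ for large C. □

## 4 Conclusion and Open Problems

For fixed s and ε, unions of binary perceptrons can be learned in polynomial time under distributions too weakly independent to fool even one majority to that accuracy. With real weights in the hypothesis, the independence needed depends only on s. With a μ-binary hypothesis, order log(s/ε) is enough. Under Hypothesis H, the term log s is necessary at constant error, and the term log(1/ε) is necessary for a single perceptron.

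Three questions remain:

1. Does 4-wise independence suffice in Theorem 1 for two perceptrons?
2. Does Theorem 1 extend to targets with arbitrary real weights? Our proof uses small weights twice: to limit the number of moves, and to keep the entries of $u_a$ small.
3. Can Theorem 4 be based on a worst-case assumption? Also, our proofs of its second part and of Theorem 3 do not allow zero weights in the hypothesis, and it would be useful to remove this restriction.
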